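# The Best Glued Lattice Quantizers Obey a Log-Log Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—The smallest normalized second moment (NSM) of an $n$-dimensional lattice glued from $k$ scaled components with at most $m$ glue vectors is determined within a factor $e^{O(k/n)}$. For two components of equal dimension and $2\le m\le e^{\sqrt n}$, it exceeds the sphere bound by a factor $1+(\ln n-2\ln\ln m+O(1))/n$. The same scale governs the optimization of the scale factors. For large $n$ and two near-optimal components of equal dimension, every stationary point is a global minimum over the scale factors if $\ln m\le c\sqrt n$. Nonglobal local minima can occur for $\ln m=O(\sqrt{n\ln n})$. An explicit version of the uniqueness argument proves that the 14-dimensional lattice of Pook-Kolb, Agrell, and Allen is the best member of its one-parameter family, across all phases.

## I. Introduction

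A lattice quantizer rounds each vector to the nearest point of a lattice, and its quality is measured by the *normalized second moment* (NSM) [1, Ch. 2]. The best lattice is known only up to dimension four [2], [3]. In higher dimensions, good quantizers are often assembled from smaller ones.

The simplest such construction is the Cartesian product. Agrell and Allen found its optimal scale factors and showed that the result is never locally optimal [4]. A union of cosets of a product, called a *glued* product, can be considerably better [5]. Pook-Kolb, Agrell, and Allen [6] gave each component of a glued product its own scale factor and obtained record lattices in dimensions 13 and 14, with only eight and four glue vectors, respectively. They minimized the NSM exactly in one or two *phases*, that is, parameter regions in which the Voronoi region keeps its combinatorial type. Optimality beyond these phases was conjectured.

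Their work raises two questions. The first is how good the construction can be with a given number of glue vectors. Zador's sphere bound [7] and its refinement by facet counting [3] do not depend on this number. Without glue, the problem reduces to the product formula in [4]. Without any structural constraint, Ordentlich [8] showed that random lattices come within a factor $1+O(1/n)$ of the sphere bound. To our knowledge, no matching bounds were known between these extremes. Random glued lattices have been used for sphere packing [9].

The second question is whether a minimum found in one phase is the minimum over all phases. Several phases of a nine-dimensional family were analyzed in [10], and all phases of some low-dimensional periodic families were enumerated in [11]. We know of no earlier criterion for glued families that avoids such an enumeration.

This paper addresses both questions. Theorem 1 gives matching lower and upper bounds, uniformly in the number and dimensions of the components and in the number $m$ of glue vectors. For two components of dimension $n/2$, a glue group with $\ln m$ of order $\sqrt n$ is necessary and sufficient to come within $1+O(1/n)$ of the sphere bound.

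Theorems 2 and 3 show that, for near-optimal components of large equal dimension, uniqueness of the locally optimal scale factors can break down at the same point, up to a factor $O(\sqrt{\ln n})$ in $\ln m$, and not earlier. Theorem 4 answers the second question for the 14-dimensional family of [6]. We do not settle it for the 13-dimensional family, nor do we prove that either lattice is optimal among all lattices.

## II. Lattice Definitions

Throughout, $c$, $C$, and the constants implied by $O(\cdot)$ are positive and absolute. We write $u_+=\max(u,0)$, and $|A|$ denotes volume or cardinality.

### A. Basic notions

Let $L\subset\mathbb R^n$ be a lattice whose Voronoi region has volume $V$. Let $\rho_L(x)$ be the squared distance from $x$ to $L$. With $x$ uniform modulo $L$, the second moment and the NSM are
$$E(L)=\mathbb E\,\rho_L(x),\qquad G(L)=\frac{E(L)}{nV^{2/n}}.$$
If $\omega_n$ is the volume of the unit ball, then
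$$\Pr[\rho_L(x)\le r^2]\le \omega_nr^n/V. \tag{1}$$
This implies the sphere bound $G(L)\ge G_n^\circ=1/((n+2)\omega_n^{2/n})$.

Put $W_n=\omega_nn^{n/2}$. We define the *loss* of $L$ as
$$\Delta(L)=\frac n2\ln\frac{G(L)}{G_n^\circ}
=\frac n2\ln\frac En+\ln\frac{W_n}V+\frac n2\ln\Big(1+\frac2n\Big). \tag{2}$$
It is the excess rate, in nats per vector, over spherical cells with the same distortion. If $V=W_n$, then $E\le ne^{2\Delta/n}$.

By Stirling's formula, $\ln W_n=\frac n2\ln 2\pi e-\frac12\ln n+O(1)$. Hence, if $n=n_1+\dots+n_k$ and $n_1$ is the largest term, then
$$\Delta(L)=\frac n2\ln\frac En+\ln\frac{\prod_iW_{n_i}}V+\frac12\sum_{i=2}^k\ln n_i+O(k). \tag{3}$$

### B. Glued products with scale factors

Let $L_i\subset\mathbb R^{n_i}$, $i=1,\dots,k$, be lattices. Let $\Gamma$ be a group of $m$ *glue vectors* $g=[g_1\,\cdots\,g_k]$ under addition modulo $L_1\times\dots\times L_k$. For positive scale factors $\boldsymbol a=[a_1,\dots,a_k]$, the glued lattice is
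$$L(\boldsymbol a)=\bigcup_{g\in\Gamma}a_1(L_1+g_1)\times\dots\times a_k(L_k+g_k).$$
This is the generalized gluing of [6, Sec. II-E]. The projection of $L(1,\dots,1)$ onto $\mathbb R^{n_i}$ is a lattice $\Lambda_i$, in which $L_i$ has index at most $m$.

With $v_i=a_i^2$ and independent $x_i$ uniform modulo $L_i$, the second moment is
$$E=\mathbb E\min_{g\in\Gamma}\sum_iv_i\,\rho_{L_i}(x_i-g_i). \tag{4}$$
It is concave in $\boldsymbol v$. It is also continuously differentiable, because the nearest lattice point is almost surely unique. Since $E\ge\sum_i v_iE(\Lambda_i)$, the NSM tends to infinity when a ratio of scale factors does, so it attains its minimum.

The NSM is stationary in $\boldsymbol a$ exactly when
$$v_i\frac{\partial E}{\partial v_i}=\frac{n_i}nE\quad\text{for all } i. \tag{5}$$
The left side is the trace of the $i$th diagonal block of the second moment matrix. Thus (5) holds whenever this matrix is a multiple of the identity, which is the necessary condition of Zamir and Feder [12].

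### C. Random gluing

A *Haar lattice* is drawn from the $\mathrm{SL}_d(\mathbb R)$-invariant distribution on lattices of a given volume $V$. We use the mean value theorem of Siegel and Rogers [13], [14]. For $1\le j<d$ and measurable $f\ge0$, the sum of $f(z_1,\dots,z_j)$ over linearly independent $j$-tuples of lattice vectors has mean $V^{-j}\int f$.

Let $p$ be prime and let all $n_i\ge4$. Take independent Haar lattices $\Lambda_i$ of volumes $p^{1/k-1}W_{n_i}$, and independent uniformly random surjective homomorphisms $\chi_i:\Lambda_i\to\mathbb Z/p\mathbb Z$. Define
$$M=\{[z_1\,\cdots\,z_k]: z_i\in\Lambda_i,\ \chi_1(z_1)=\dots=\chi_k(z_k)\}. \tag{6}$$
This lattice is glued from $M_i=\ker\chi_i$ with $p$ glue vectors, and its volume is $V=\prod_i W_{n_i}$. By invariance, $M_i$ is a Haar lattice of volume $V_i=p^{1/k}W_{n_i}$. As in [9], we average over $M$ by sorting its vectors according to which components vanish.

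**Lemma 1.** *Let $A\subseteq A_1\times\dots\times A_k$ be bounded and measurable, $\lambda=|A|/V$, and $|A_i|\le\alpha_iV_i$. For $x$ uniform modulo $M$, the count $N=|(x+M)\cap A|$ has mean $\lambda$, and*
$$\operatorname{Var}N\le\lambda\Big(\prod_i(1+\alpha_i)-\prod_i\alpha_i\Big).$$

*Proof.* Averaging over $x$ gives $\mathbb EN=\lambda$ and $\mathbb EN^2=V^{-1}\int_A\mathbb E|M\cap(A-y)|\,dy$.

The set $\chi_i^{-1}(0)$ has mean counting measure $\delta_0+dz_i/V_i$. Its complement in $\Lambda_i$ has mean counting measure $(p-1)\,dz_i/V_i$, which by symmetry is shared equally by the other $p-1$ fibers. Therefore $M$ has mean counting measure
$$\frac{dz}V+\prod_i\Big(\delta_0+\frac{dz_i}{V_i}\Big)-\prod_i\frac{dz_i}{V_i}.$$
The first term contributes $\lambda^2$ to $\mathbb EN^2$. The rest contributes at most the stated bound. ∎

For $k=1$, Chebyshev's inequality gives $\Pr[N=0]\le1/\lambda$. A Haar lattice $L$ of dimension $d\ge4$ and volume $\omega_dR^d$ thus satisfies $\Pr[\rho_L>R^2e^{2s/d}]\le e^{-s}$. Integration and Jensen's inequality yield
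$$\mathbb E(\rho_L/R^2)^{d/4}\le2,\qquad \mathbb E\,e^{\Delta(L)/2}\le4. \tag{7}$$
This recovers the fact from [8] that lattices of bounded loss exist in all dimensions.

## III. The Best Glued Lattices

**Theorem 1.** *Let $n_1\ge\dots\ge n_k\ge1$, $m\ge1$, and $\theta=1+(\ln m)/k$. The infimum of the loss over all components of these dimensions, all scale factors, and all glue groups of order at most $m$ is*
$$\sum_{i=2}^k\Big(\ln\frac{\sqrt{n_i}}\theta\Big)_++O(k). \tag{8}$$

For two components of equal dimension and $2\le m\le e^{\sqrt n}$, this equals $\frac12\ln n-\ln\ln m+O(1)$.

The theorem also constrains optimal lattice quantizers, which have bounded loss by (7). If one of them contains an orthogonal product $L_1\times L_2$ with index $m$, then
$$1+\ln m\ge c\sqrt{\min(n_1,n_2)}.$$

### A. Proof of the lower bound

Since (8) is nonincreasing in $m$, we may assume $|\Gamma|=m$. Absorb the scale factors into the components. Merge every component $i\ge2$ with $\sqrt{n_i}\le\theta$ into $L_1$ by taking the product. This leaves $k'\le k$ components, whose dimensions and volumes we denote by $n_i$ and $V_i$. We keep the original value of $\theta$.

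For $g\in\Gamma$, put
$$\rho_{i,g}=\rho_{L_i}(x_i-g_i),\qquad T_{i,g}=\ln\frac{V_i}{\omega_{n_i}\rho_{i,g}^{n_i/2}},\qquad T_g=\sum_iT_{i,g}.$$
The inequality of arithmetic and geometric means gives $\sum_i\rho_{i,g}\ge n\prod_i(\rho_{i,g}/n_i)^{n_i/n}$. Minimize over $g$, take logarithms, and use Jensen's inequality and $\prod_i V_i=mV$. The result is
$$\frac n2\ln\frac En+\ln\frac{\prod_iW_{n_i}}V\ge\ln m-\mathbb E\max_gT_g. \tag{9}$$

For fixed $g$, the $T_{i,g}$ are independent, and $\Pr[T_{i,g}>s]\le e^{-s}$ by (1). With $\beta=1-1/(2\theta)$, it follows for $s\ge0$ that
$$\Pr[T_g>s]\le e^{-s}\sum_{j<k'}\frac{s^j}{j!}\le(2\theta)^{k'-1}e^{-\beta s}.$$
A union bound now gives
$$\mathbb E\max_gT_g\le\frac{\ln m+(k'-1)\ln2\theta+1}\beta
\le\ln m+(k'-1)\ln\theta+O(k),$$
where we used $1/\beta\le1+1/\theta$ and $(\ln m)/\theta\le k$. Substituting into (9) and (3) proves the lower bound. The group property of $\Gamma$ was not used, so the bound also covers nonlattice unions of cosets.

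### B. Proof of the upper bound

By (3) and $\ln u\le u-1$, it suffices to construct a glued lattice with $V=\prod_i W_{n_i}$ and
$$E\le n-2\sum_{i=2}^k\ln\min(\sqrt{n_i},\theta)+O(k). \tag{10}$$
Components of dimension at most three can be taken as unglued cubic factors of volume $W_{n_i}$. Each changes both sides of (10) by $O(1)$, and setting them aside only increases $\theta$. We therefore assume all $n_i\ge4$.

If $k=1$ or $\theta<4$, a product of lattices of bounded loss satisfies (10). Otherwise, use (6) with a prime $p\in[m/2,m]$. Then $b=(\ln p)/k\ge\theta/2\ge2$. Put $h_i=\min(\sqrt{n_i},b)$, so that $h_1\ge\dots\ge h_k\ge2$.

For $y=[y_1\,\cdots\,y_k]$, define $t_i$ by $\|y_i\|^2=n_ie^{2t_i/n_i}$. In these coordinates, the volume element is $Ve^{t_1+\dots+t_k}\,dt$. For $s\ge1$, write
$$t_1=u_1+s,\qquad t_i=u_i-\ln h_i+s\quad(i\ge2),$$
and let $A(s)$ be the set of $y$ for which
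$$|u_i|\le\frac{h_i}2\ \ (i\ge2),\qquad\Big|\sum_{i=2}^ku_i\Big|\le\frac{h_1}2,\qquad-1\le\sum_{i=1}^ku_i\le0.$$

Suppose $u_2,\dots,u_k$ are independent and uniform on their intervals. Their sum has a symmetric unimodal density supported in $[-kh_1/2,kh_1/2]$, so the second condition holds with probability at least $1/k$. Hence
$$\lambda=|A(s)|/V\ge e^{ks}/(2k).$$
On $A(s)$ we have $t_i\le h_i/2+s\le b+s-1$ for all $i$. Lemma 1 therefore applies with $\alpha_i=e^{s-1}$, and
$$\Pr[N=0]\le2k\big((e^{-s}+e^{-1})^k-e^{-k}\big)\le2k(2/e)^ke^{1-s}\le e^{2-s}.$$
The middle inequality holds because the bracket is a polynomial in $e^{-s}$ with nonnegative coefficients and no constant term.

On $A(s)$ we also have $|t_i|\le\sqrt{n_i}+s$. Using $e^u\le1+u+u^2e^{|u|}/2$, we obtain
$$\|y\|^2\le r(s):=n-2\sum_{i=2}^k\ln h_i+2k\big(s+(1+s)^2e^{1+s/2}\big).$$
Thus $\Pr[\rho_M(x)>r(s)]\le e^{2-s}$, and
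$$\mathbb E\,E(M)\le\int_2^\infty r(s)e^{2-s}\,ds=n-2\sum_{i=2}^k\ln h_i+O(k).$$
Some realization of $M$ satisfies (10), which proves Theorem 1. ∎

By continuity of the NSM, the components can be perturbed to have rational Gram matrices. The theorem therefore remains true when they are required to be scaled integral lattices, as in the examples of [6].

## IV. Optimization Across Phases

We now fix the components and the glue group, and vary only the scale factors. The method is to condition on all components but one. The others then act on the remaining component only through a vector of weights.

### A. The elasticity of a component

Let $L\subseteq\Lambda$ be $d$-dimensional lattices with index $q$. Let $\rho_0,\dots,\rho_{q-1}$ be the squared distances from $x$, uniform modulo $L$, to the cosets of $L$ in $\Lambda$. For weights $w\in\mathbb R^q$ and $\tau\ge0$, put
$$\phi(\tau)=\mathbb E\min_j(\rho_j+\tau w_j).$$

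The minimization assigns a convex *cell*, possibly empty, to each point of $\Lambda$. Each cell is defined by linear inequalities with fixed normals and right-hand sides affine in $\tau$. The probability $P_j(\tau)$ that coset $j$ is selected is thus continuous and piecewise polynomial. By the Brunn–Minkowski inequality, it is log-concave.

We have $\phi'=\sum_j w_jP_j$. Consequently, $\bar\rho=\phi-\tau\phi'$ is the mean of the selected $\rho_j$. We define the *elasticity* $\kappa(L,\Lambda)$ as the least $\kappa\ge0$ such that
$$-\tau^2\phi''(\tau)\le\kappa\,\bar\rho(\tau) \tag{11}$$
for all $w$ and almost all $\tau>0$. It is invariant under scaling, and it is zero when $q=1$.

**Lemma 2.** *For a glued family, let $\kappa_i=\kappa(L_i,\Lambda_i)$.*

*(i) If $k=2$ and $\kappa_2<n_1/n$, then $G$ has exactly one stationary point as a function of $a_2/a_1$, and this is its global minimum.*

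*(ii) If $\sum_i\kappa_i\le1/2$, then $E$ is convex in $\boldsymbol a$.*

*Proof.* Fix $v_l$ and $x_l$ for all $l\ne i$ in (4). The conditional mean has the form $F(v_i)=v_i\phi(1/v_i)$ for some weights. With $\tau=1/v_i$, we have $F'=\bar\rho$ and $v_iF''=\tau^2\phi''$. By (11), $v_i^{\kappa_i}F'$ is nondecreasing. Averaging, and denoting derivatives with respect to $\boldsymbol v$ by subscripts, we find that
$$v_i^{\kappa_i}E_i\ \text{ is nondecreasing in } v_i. \tag{12}$$

For (i), set $v_1=1$, $v_2=v$, and $\gamma=n_2/n$. Let $v_*$ be stationary. Since $\kappa_2<1-\gamma$, (12) gives
$$E'(v)>E'(v_*)(v/v_*)^{\gamma-1}\quad\text{for } v>v_*,$$
and the reverse inequality for $v<v_*$. Integrating and using (5), we get $E(v)>E(v_*)(v/v_*)^\gamma$ for $v\ne v_*$. This says $G(v)>G(v_*)$.

For (ii), average $E(u_1v_1,\dots,u_kv_k)$ over a smooth density for $\boldsymbol u$ concentrated near $[1,\dots,1]$. This preserves concavity and (12), so we may assume $E$ is smooth and pass to the limit afterwards. Then $-v_iE_{ii}\le\kappa_iE_i$, and concavity gives $E_{ij}^2\le E_{ii}E_{jj}$. The Hessian with respect to $\boldsymbol a$, evaluated on a vector $\xi$, is
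$$2\sum_i\xi_i^2E_i+4\sum_{i,j}\xi_i\xi_ja_ia_jE_{ij}
\ge2\sum_i\xi_i^2E_i-4\Big(\sum_i|\xi_i|\sqrt{\kappa_iE_i}\Big)^2.$$
It is nonnegative by the Cauchy–Schwarz inequality. ∎

### B. Small glue groups

We need the moment inequality for polynomials due to Bourgain [15], in the form given by Carbery and Wright [16]. If $y$ is uniform on a convex body and $Q$ has degree at most two, then $(\mathbb E|Q(y)|^r)^{1/r}\le Cr^2\,\mathbb E|Q(y)|$ for $r\ge1$. By Markov's inequality,
$$\Pr\big[|Q(y)|>u\,\mathbb E|Q(y)|\big]\le Ce^{-c\sqrt u}. \tag{13}$$

**Lemma 3.** *If $\Delta=\Delta(L)\le d$ and $2\le q\le e^{d/8}$, then*
$$\kappa(L,\Lambda)\le\frac{C\ln q}d\big(\ln q+(1+\Delta)\ln^2(2d)\big).$$

*Proof.* Scale $L$ to volume $W_d$, so that $E(L)\le de^{2\Delta/d}\le d+7\Delta$. If $y$ is a deep hole, the covering radius satisfies $\mu\le\sqrt{\rho_L(x)}+\sqrt{\rho_L(x+y)}$ for all $x$. Hence $\mu^2\le4E(L)\le32d$.

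By shifting the weights and relabeling, assume $w_0=\min_jw_j=0$. Exclude the countably many $\tau$ at which some $P_j$ is not differentiable or three points of $\Lambda$ tie along a whole facet. By rescaling the weights, it suffices to treat $\tau=1$.

*Step 1: concentration.* By (1), $\Pr[\rho_j<d-s]\le e^{-s/2}$ for $s\ge0$. This gives
$$\bar\rho\ge\mathbb E\min_j\rho_j\ge d-2\ln q-2\ge d/3. \tag{14}$$
It also gives $\mathbb E|\rho_0-d|\le7\Delta+4$. Define
$$Y=\max\big(\rho_0-d,\ d-\min_j\rho_j\big),\qquad s=2\ln q+C_1(1+\Delta)\ln^2(2d).$$
Apply (13) to $\|y\|^2-d$ on the Voronoi region of $L$, and a union bound to the lower tails. For a large absolute constant $C_1$, this yields $\Pr[Y>s]\le d^{-2}$.

*Step 2: an integral over the facets.* Consider a facet between the cells of $z$ and $z'$, which lie in cosets $j$ and $j'$. As $\tau$ increases, it moves in the direction $z'-z$ with speed $(w_{j'}-w_j)/(2\|z-z'\|)$. On the facets modulo $L$, each counted once, let $d\sigma$ be surface measure divided by $2\|z-z'\|W_d$. For any numbers $f_j$,
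$$\sum_jf_jP_j'=-\int(f_j-f_{j'})(w_j-w_{j'})\,d\sigma. \tag{15}$$
In particular, $-\phi''=\int(w_j-w_{j'})^2d\sigma$. We split this integral with the Lipschitz cutoff $\psi=\min(1,(Y/s-1)_+)$.

*Step 3: the typical part.* Where $\psi<1$, every minimizing index satisfies $w_j\le\rho_0-\rho_j\le2Y<4s$. Take $f_j=(4s-w_j)_+$. The quantity $-(f_j-f_{j'})(w_j-w_{j'})$ is nonnegative everywhere and equals $(w_j-w_{j'})^2$ where $\psi<1$.

Log-concavity and $P_j(0)=1/q$ imply
$$P_j'(1)\le P_j(1)\ln(qP_j(1))\le P_j(1)\ln q.$$
(If $P_j(1)=0$, then $P_j'(1)=0$.) Thus (15) gives
$$\int(1-\psi)(w_j-w_{j'})^2d\sigma\le\sum_jf_jP_j'\le4s\ln q.$$

*Step 4: the remainder.* Apply the divergence theorem to $\psi(x)(x-z)$ in the cell of each $z$ and sum. This gives
$$2\int\psi\,\|z-z'\|^2d\sigma=\mathbb E\big[d\cdot\psi+(x-z)\cdot\nabla\psi\big].$$
In each cell, $\|x-z\|\le\mu$. On a facet, it follows that
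$$|w_j-w_{j'}|=\big|\|x-z\|^2-\|x-z'\|^2\big|\le2\mu\|z-z'\|.$$
Also $\|\nabla\psi\|\le2\mu/s$ almost everywhere. Therefore
$$\int\psi\,(w_j-w_{j'})^2d\sigma\le2\mu^2\Big(d+\frac{2\mu^2}s\Big)\Pr[Y>s]=O(1).$$

Adding the two parts and dividing by (14) proves the lemma. ∎

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that*
$$\sum_{i=1}^k\frac{\ln m}{n_i}\Big(\ln m+\big(1+\Delta(L_i)\big)\ln^2(2n_i)\Big)\le c_0. \tag{16}$$
*Then $E$ is convex in $\boldsymbol a$, and $G$ has a unique stationary point $\boldsymbol a^*$ up to a common scaling. With $r_i=a_i/a_i^*$,*
$$\frac{G(\boldsymbol a)}{G(\boldsymbol a^*)}\ge\left(\frac{\sum_in_ir_i/n}{\prod_ir_i^{n_i/n}}\right)^2\ge1. \tag{17}$$

*Proof.* For small $c_0$, Lemma 3 applies to each component with $\Lambda_i\ne L_i$ and gives $\sum_i\kappa_i\le1/2$. Convexity follows from Lemma 2.

Let $\boldsymbol a^*$ be any stationary point and $\bar r=\sum_i n_ir_i/n$. By (5), the tangent plane of $E$ at $\boldsymbol a^*$ takes the value $E(\boldsymbol a^*)$ at $\boldsymbol a/\bar r$. Hence $E(\boldsymbol a)\ge\bar r^2E(\boldsymbol a^*)$, which gives (17). The second inequality in (17) is strict unless all $r_i$ are equal, which proves uniqueness. ∎

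### C. Larger glue groups

For two components of dimension $n/2$ and loss $O(\ln n)$, condition (16) holds for large $n$ whenever $\ln m\le c\sqrt n$. The exponent $1/2$ cannot be increased.

**Theorem 3.** *For every sufficiently large even $n$, there is a glued family with two components of dimension $n/2$ and loss $O(\ln n)$, and with $\ln m=O(\sqrt{n\ln n})$, whose NSM as a function of $a_2/a_1$ has a local minimum that is not global.*

The construction starts from a family that is almost flat on average. Take $M$ from (6) with two components of dimension $d$. Let $E_M(t)$ be its second moment for $\boldsymbol v=[e^t,e^{-t}]$, a scaling that preserves volume. The following lemma is proved in the Appendix.

**Lemma 4.** *There is an absolute constant $K$ such that, for large $d$ and $K\sqrt{d\ln d}\le\ln p\le2K\sqrt{d\ln d}$,*
$$\mathbb E\,E_M(t)=\mathbb E\,E_M(0)+O(d^{-4})\quad\text{for } |t|\le d^{-1/2}.$$

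*Proof of Theorem 3.* Write $n/2=2d+r+1$ with $r\in\{1,2\}$, and choose $p$ as in Lemma 4. Put $\delta=d^{-1/2}$ and
$$Z=E_M(\delta)+E_M(-\delta)-2E_M(0).$$
Then $\mathbb EZ=O(d^{-4})$. Since $M\supset M_1\times M_2$, (7) gives $\mathbb EZ^2=O(d^2)$. It also shows that both $M_i$ have loss at most $20\ln d$, except with probability at most $8d^{-10}$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(d^{-4})$ to $\mathbb EZ$. We can therefore fix an $M$ with these loss bounds and $Z\le Cd^{-4}$.

Next, regard the checkerboard lattice $D_2$ as $2\mathbb Z\times2\mathbb Z$ glued by $[1\ 1]$. In each coordinate, the squared distances to the two cosets have mean $1/3$, and their difference $X_i$ is uniform on $[-1,1]$. The second moment for $\boldsymbol v=[e^t,e^{-t}]$ is thus
$$f(t)=\frac{e^t+e^{-t}}3-\frac12\mathbb E|e^tX_1+e^{-t}X_2|
=\frac{e^{|t|}+4e^{-|t|}-e^{-3|t|}}{12}.$$
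Near zero, $f(t)=1/3-t^2/6+O(|t|^3)$.

Now take
$$L_1=M_1\times M_2\times(2\mathbb Z)^r\times\sqrt{1+\delta^2}\,\mathbb Z,$$
$$L_2=M_2\times M_1\times(2\mathbb Z)^r\times\sqrt{1-\delta^2}\,\mathbb Z.$$
Each has loss $O(\ln d)$ by (2). Indeed, after scaling by $p^{-1/(2d)}\to1$, it has volume $W_d^2e^{O(1)}$ and second moment at most $2d+O(\ln d)$.

Glue the first factors into $M$, the second factors into $M$ with its components interchanged, and the next $r$ pairs into copies of $D_2$. Leave the last factors unglued. Then $m=2^rp^2$, and the NSM is proportional to
$$E(t)=E_M(t)+E_M(-t)+rf(t)+\frac{\cosh t+\delta^2\sinh t}6.$$
For large $d$,
$$E(\delta)-E(0)=Z-\frac{2r-1}{12}\delta^2+O(\delta^3)<0.$$
The minimum of $E$ on $t\ge0$ is therefore attained at some $t_0>0$, which is a local minimum. It is not global, because $E(-t_0)<E(t_0)$. ∎

## V. Dimension 14: Glued $K'_{10}\times D_4$

Theorem 2 is asymptotic, but Lemma 2 can be applied in a fixed dimension. For the 14-dimensional family in [6], it suffices to analyze the four-dimensional component.

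**Theorem 4.** *We have $\kappa(D_4,D_4^*)\le20/29$. Consequently, let $n\ge13$ and glue any $(n-4)$-dimensional lattice to $aD_4$ by any glue group that projects onto $D_4^*/D_4$. Then the NSM has exactly one stationary point in $a>0$, and this is its global minimum.*

*Proof.* The simplex defined by $x_1\ge x_2\ge x_3\ge|x_4|$ and $x_1+x_2\le1$ is a fundamental domain of the affine reflection group of $D_4$ [1, Ch. 21]. Its vertices are $o=[\frac12\ \frac12\ 0\ 0]$ and the four coset representatives
$$g_0=0,\qquad g_1=[1\ 0\ 0\ 0],\qquad g_{2},g_3=[\tfrac12\ \tfrac12\ \tfrac12\ {\pm\tfrac12}].$$
Each coset is an orbit of the reflection group. For $x$ in the simplex, the nearest point of coset $j$ is therefore $g_j$.

The vectors $g_j-o$ are orthogonal and have squared length $1/2$. Write $x=o+\sum_j\xi_j(g_j-o)$, where $\xi$ is uniform on $\{\xi_j\ge0,\ \sum_j\xi_j\le1\}$. Then
$$\rho_j=\|x-o\|^2+\tfrac12-\xi_j,\qquad\mathbb E\|x-o\|^2=\tfrac2{15}.$$
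By symmetry, assume $w_0=\min_j w_j=0$, and put $s_j=\tau w_j$. Thus
$$\phi=\tfrac{19}{30}-\mathbb E\max_j(\xi_j-s_j).$$

For a nonempty index set $S$ and $u\ge0$, the probability that $\xi_j-s_j>u$ for all $j\in S$ is $(1-|S|u-\sum_{j\in S}s_j)_+^4$. Inclusion–exclusion and integration over $u$ give
$$60\phi=26-6\sum_i(1-s_i)_+^5+2\sum_{i<j}(1-s_i-s_j)_+^5-(1-s_1-s_2-s_3)_+^5,$$
where $i,j\in\{1,2,3\}$. Zero weights give $13/60$ and large $s_1,s_2,s_3$ give $13/30$, the known second moments of $D_4^*$ and $D_4$.

Let $A(s)=(1-s)_+^4(1+4s)$ and $B(s)=s^2(1-s)_+^3$. Differentiation yields
$$60\bar\rho=26-6\sum_iA(s_i)+2\sum_{i<j}A(s_i+s_j)-A(s_1+s_2+s_3),$$
$$-3\tau^2\phi''=6\sum_iB(s_i)-2\sum_{i<j}B(s_i+s_j)+B(s_1+s_2+s_3).$$
The function $A$ is nonnegative and nonincreasing on $s\ge0$. Moreover, $(s_1+s_2+s_3)^2\le\sum_{i<j}(s_i+s_j)^2$, so $B(s_1+s_2+s_3)\le\sum_{i<j}B(s_i+s_j)$. Hence
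$$60\bar\rho\ge26-6\sum_iA(s_i),\qquad-60\tau^2\phi''\le120\sum_iB(s_i). \tag{18}$$

On $[0,1]$, the derivative of $A+28B$ is $s(1-s)^2(36-120s)$. Its maximum is therefore $1.39258$, attained at $s=3/10$. Also $B\le B(2/5)=0.03456$. Thus $A+29B<13/9$, and (18) gives
$$60\bar\rho\ge174\sum_iB(s_i).$$
It follows that $\kappa\le120/174=20/29$. For $n\ge13$, we have $20/29<9/13\le(n-4)/n$, so Lemma 2(i) applies. ∎

The lattice generated by $\boldsymbol B_{14}(a)$ in [6, Sec. V] is glued from $K'_{10}\times aD_4$, and its glue group projects onto $D_4^*/D_4$. The exact computation in [6], which covers the phase $5/3<a^2<13/7$, found a stationary point at $a_{\rm opt}\approx1.314\,224\,989$. By Theorem 4,
$$G(a)>G(a_{\rm opt})\approx0.069\,261\,778\,717\quad\text{for all } a>0,\ a\ne a_{\rm opt}.$$

## VI. Conclusions

For two components of equal large dimension, gluing lowers the best attainable loss by $\ln\ln m+O(1)$ until $\ln m$ reaches order $\sqrt n$, where the loss becomes bounded. Small glue groups, so effective in dimensions 13 and 14, therefore cannot produce optimal quantizers from two large components. When the components are near-optimal, small glue groups do make the scale factors easy to optimize: a stationary point in a single phase certifies the optimum of the whole family. This guarantee fails at $\ln m=O(\sqrt{n\ln n})$.

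The constants in Theorem 1 are not explicit, and it gives no new numerical bound in dimensions 13 and 14. In dimension 14, Theorem 4 shows that any lattice better than the one in [6] must lie outside its family. The corresponding statement for glued $A_7\times D_5\times\mathbb Z$ in dimension 13 remains open.

## Appendix: Proof of Lemma 4

We use a Poisson approximation by inclusion–exclusion, an idea that Rogers applied to unglued random lattices [17].

### A. Reduction to a void probability

Fix $|t|\le d^{-1/2}$, and let $\mathcal B$ be the ellipsoid $e^t\|y_1\|^2+e^{-t}\|y_2\|^2\le r$. Its volume is $\lambda W_d^2$, where $\lambda$ depends on $r$ but not on $t$. We will show that, uniformly in $r$,
$$\Pr[(x+M)\cap\mathcal B=\emptyset]=e^{-\lambda}+O(d^{-10}). \tag{19}$$
The integral of the left side over $r>0$ is $\mathbb E\,E_M(t)$. The error in (19) contributes $O(d^{-4})$ on $r\le d^6$. By (7) and $M\supset M_1\times M_2$, the left side is $O(d^2/r^2)$, so the range $r>d^6$ also contributes $O(d^{-4})$. Thus (19) implies the lemma.

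By the first moment bound and monotonicity in $r$, it suffices to treat $d^{-10}\le\lambda\le10\ln d$. Then $r=2d+O(\ln d)$. For $y$ uniform in $\mathcal B$, both $e^t\|y_1\|^2/r$ and $e^{-t}\|y_2\|^2/r$ have the $\mathrm{Beta}(d/2,d/2+1)$ distribution. By its Chernoff bound, there is a constant $K_1$ such that
$$S=\{y\in\mathbb R^d:\big|\|y\|^2-d\big|\le K_1\sqrt{d\ln d}\},\qquad A=\mathcal B\cap(S\times S)$$
satisfy $|\mathcal B\setminus A|\le d^{-11}|\mathcal B|$. In (19), we may therefore replace $\mathcal B$ by $A$ and $\lambda$ by $\lambda'=|A|/W_d^2$.

Take $K=50K_1$, and let $x_1,x_2$ be independent and uniform modulo $M_1,M_2$. The sets $\mathcal X_i=(x_i+\Lambda_i)\cap S$ have mean cardinality
$$\nu=\sqrt p\,|S|/W_d\le p^{0.51}.$$
Regard the pairs in $(\mathcal X_1\times\mathcal X_2)\cap A$ as the edges of a bipartite graph, and let $H$ be their number. Give $y\in\mathcal X_i$ the label $\chi_i(y-x_i)$. Then $N=|(x+M)\cap A|$ counts the edges whose two ends have equal labels.

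Given the sets $x_i+\Lambda_i$, the two labelings are independent, uniformly random, nonconstant affine maps to $\mathbb Z/p\mathbb Z$. We allow constant maps as well, which changes probabilities by at most $2p^{-d}$.

### B. Typical point sets

Let $J=\lceil\ln^2d\rceil$. The following properties hold with probability $1-O(d^{-10})$:

- (*i*) $|\mathcal X_i|\le p^{0.6}$ for $i=1,2$.
- (*ii*) $|H-p\lambda'|\le p^{0.9}$.
- (*iii*) For any $j\le J$ distinct points $y_1,\dots,y_j\in\mathcal X_i$, the differences $y_2-y_1,\dots,y_j-y_1$ are linearly independent in $\Lambda_i/p\Lambda_i$.

Property (*i*) follows from Markov's inequality. The calculation in Lemma 1, applied to the unglued product $\Lambda_1\times\Lambda_2$, gives $\mathbb EH=p\lambda'$ and $\operatorname{Var}H\le p\lambda'(1+2\nu)$. Property (*ii*) then follows from Chebyshev's inequality.

For (*iii*), the expected number of pairs of distinct points in $\mathcal X_i$ whose angle has cosine exceeding $d^{-1/8}$ in magnitude is at most $2\nu^2e^{-d^{3/4}/2}$. If there are no such pairs, the normalized Gram matrix of any $J$ or fewer points is strictly diagonally dominant. These points are then linearly independent over $\mathbb R$.

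If (*iii*) nevertheless fails, then after reordering
$$y_j-y_1=\sum_{1<l<j}c_l(y_l-y_1)+pz,\qquad 0\le c_l<p,\quad z\in\Lambda_i,$$
where the $c_l$ are integers and $y_2-y_1,\dots,y_{j-1}-y_1,z$ are linearly independent. For given $c_l$, average over $x_i$ and apply the mean value theorem to these $j-1$ vectors. The expected number of such tuples is $\nu^jp^{-d}$, the last factor being the Jacobian of the substitution of $y_j$ for $z$. The total is at most $J(p\nu)^Jp^{-d}=O(d^{-10})$.

### C. Factorial moments

Condition on point sets satisfying (*i*)–(*iii*). By (*iii*), the endpoints of any $j\le J$ edges have independent uniform labels. All these edges are counted by $N$ with probability $p^{-h}$, where $h$ is the number of edges in a spanning forest of the graph they form. We sum this probability over ordered $j$-tuples of distinct edges.

The number of tuples with pairwise disjoint edges lies between $(H-2jp^{0.6})^j$ and $H^j$, and each contributes $p^{-j}$.

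In any other tuple, move two adjacent edges to the front. Each later edge either increases $h$, or is one of at most $j^2$ edges between vertices already used. These tuples contribute at most
$$j^2\cdot\frac Hp\cdot2p^{-0.4}\cdot\Big(\frac Hp+j^2\Big)^{j-2}.$$

Since $J\ln J=o(\ln p)$, we obtain
$$\mathbb E[N(N-1)\cdots(N-j+1)]=(\lambda')^j+O(p^{-0.05})\quad\text{for } j\le J.$$
The Bonferroni inequalities give
$$\Pr[N=0]=e^{-\lambda'}+O\big(p^{-0.05}+(\lambda')^J/J!\big)=e^{-\lambda'}+O(d^{-10}).$$
This proves (19) and the lemma. ∎
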